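# MIND THE EXPONENT: SHARP REPLACEMENT COSTS FOR EVERY ORDER OF ATTENTION MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exactly how expensive can it be to turn an attention model into a recurrent one? For unique hard-attention transformers with mixed masks and description size $s$, the worst-case cost is known to be doubly exponential, but the power of $s$ at the top of the tower is undetermined. We prove that the cost is $2^{2^{\Theta(s^{3/2})}}$, both in persistent bits and in description size. The lower bound uses a binary alphabet, one unmasked retrieval, and $\frac32\log s+O(1)$ causal retrievals; this depth is optimal up to an additive constant. For causal transformers the cost is $2^{\Theta(s^{3/2})}$. Both results are cases of one formula, with bounds that match up to constants in the exponents, for size, width, precision, alphabet, and an arbitrary sequence of past, future, and unmasked retrievals. The formula answers an open question on interleaved masks. Its lower bounds survive every fixed average error below one half under an explicit input distribution.

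## 1 INTRODUCTION

A transformer can revisit its input, while a recurrent network carries a fixed number of bits from left to right. When the two must agree on every word, this difference is paid for in size. For unique hard-attention transformers (UHATs) with mixed masks, Anonymous (2026, Theorem 3.2) proved that the price is doubly exponential in the description size $s$. With their conservative size estimate, their witnesses force $2^{2^{\Omega((s/\log s)^{1/6})}}$ persistent bits. Their upper bound is $2^{2^{\mathrm{poly}(s)}}$. This fixes the height of the tower but not its top exponent. They also leave open how the cost depends on depth when masks are interleaved arbitrarily.

We settle both questions. The top exponent is $\Theta(s^{3/2})$, and the order of the masks enters the cost through just two integers.

The exponent is superlinear because the costs of width and precision add in the description, whereas their capacities multiply in a hidden vector. A narrow stage of size $O(n)$ packs $n$ input bits into one integer. A second stage of size $O(W^2)$ gathers $W$ such integers from different positions. Together they form an address of $nW$ bits, which is of order $s^{3/2}$ when $n$ and $W^2$ are of order $s$. The address never needs to be unpacked, since one inner product can match it. Three more retrievals then test whether a set of addresses belongs to a previously listed family of sets. Conversely, no hidden vector of a size-$s$ network carries more than $O(s^{3/2})$ bits.

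Table 1: Worst-case cost of replacing a source of size at most $s$. The new bounds hold for persistent bits and for description size. Fixed width and fixed precision refer to any sufficiently large constant.

| Source | Anonymous (2026) | This paper |
|---|---|---|
| Mixed masks | $2^{2^{s^{\Omega(1)}}}$ to $2^{2^{\mathrm{poly}(s)}}$ | $2^{2^{\Theta(s^{3/2})}}$ |
| Mixed masks, fixed width | general upper bound only | $2^{2^{\Theta(s)}}$ |
| Mixed masks, fixed precision | $2^{2^{s^{\Omega(1)}}}$ to $2^{2^{\mathrm{poly}(s)}}$ | $2^{2^{\Theta(\sqrt s)}}$ |
| Causal masks | $2^{s^{\Omega(1)}}$ to $2^{\mathrm{poly}(s)}$ | $2^{\Theta(s^{3/2})}$ |

### 1.1 Related work

Bergsträßer et al. (2026) proved that UHATs can be exponentially smaller than recurrent networks, and that their activations have polynomial bit length. Anonymous (2026), the closest work, raised the gap to two exponentials with a dictionary language, and gave a depth-sensitive compiler for causal retrievals followed by unmasked ones. We keep their models and size measure. We also build on three of their ideas: fetching a query before aggregating over blocks, doubling a window under the control of input bits, and summarizing a word by its occurrence profile. Their dictionary languages cannot attain the exponent $3/2$ under any implementation (Proposition 3.4).

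The underlying profile equivalence is classical (Kimura, 1958). The observation that a retrieval at most roughly squares the number of activations comes from Yang et al. (2024). Nowak et al. (2026) study finite prefix summaries for causal transformers. Our compiler stores a response to each possible influence of the unread suffix, following the table method of Shepherdson (1959) for two-way automata.

Testing a final block against earlier blocks is a standard source of doubly exponential automata bounds (Chandra et al., 1981; Kupferman & Vardi, 2005). For temporal logic, Kupferman & Rosenberg (2010) closed an exponent gap analogous to ours. Lookup with high-precision keys on a circle appears in Strobl et al. (2025) and Kozachinskiy et al. (2026). We use integer keys on a sphere, obtained by the pigeonhole argument of Behrend (1946).

### 1.2 Summary of results

There are two main theorems.

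- **The sharp mixed-mask exponent (Section 3).** Theorem 3.1 gives the bounds $2^{2^{\Theta(s^{3/2})}}$, with binary witnesses of logarithmic depth.
- **A formula for every mask order (Section 4).** Theorem 4.2 determines the cost under simultaneous restrictions on masks, alphabet, size, width, and precision. The second exponential is governed by one pattern of three masks.

Corollary 4.4 derives the remaining rows of Table 1 and the exact exponent for deterministic automata. Corollary 4.5 bounds the size and depth of causal networks for the same witnesses. Section 3.3 treats average error.

## 2 MODELS AND REPLACEMENT COST

Languages consist of nonempty words, and logarithms have base two. Asymptotic constants depend only on the fixed encoding conventions, unless a parameter is declared fixed.

### 2.1 Unique hard-attention transformers

A UHAT embeds each letter of an alphabet $\Sigma$ as a rational vector and applies a finite sequence of operations. It accepts when an affine function of the last position's vector is positive. It has no positional encodings, its arithmetic is exact, and the dimension may change between operations.

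A *position-wise operation* is an affine map or a ReLU on some or all coordinates. A *retrieval* has affine maps $A,B,U$, a mask, and a tie rule. At position $i$ it selects the leftmost or rightmost eligible maximizer $j$ of $\langle A(v_i),B(v_j)\rangle$ and outputs $U(v_i,v_j)$. With no eligible position it outputs $U(v_i,0)$. The masks are

$$
\mathsf P\ (\text{past}):\ j<i,\qquad \mathsf F\ (\text{future}):\ j>i,\qquad \mathsf A\ (\text{unmasked}):\ \text{all } j .
$$

We call $\mathsf P$ and $\mathsf F$ *directional*. The *mask word* lists the masks of the retrievals in order, and its length is the *depth*. A network is *causal* if its mask word lies in $\mathsf P^*$.

The *size* $|T|$ is the bit length of the description. It lists the alphabet, the architecture, and every entry of every map, zeros included. Encodings are standard self-delimiting binary ones: lists have constant-factor overhead, and a fraction $a/b$ takes $\Theta(1+\log(1+|a|)+\log b)$ bits.

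*Hidden vectors* are the embeddings and the outputs of operations. The *width* is their largest dimension. The *precision* is at most $p$ if, on every input, each hidden coordinate is a fraction $a/b$ with $|a|,b\le 2^p$. Scores remain exact and do not count as hidden coordinates.

### 2.2 Recurrent recognizers

An RNN $R$ has $b(R)$ persistent bits and an initial state. One Boolean circuit updates the state on each letter, and another decides acceptance from the final state. Its size $|R|$ counts the alphabet, the initial state, and both circuits, so $|R|\ge b(R)$. This is the bit-level form of the recurrent class of Anonymous (2026, Proposition B.1).

### 2.3 Exact replacement

Two recognizers are *equivalent* if they accept the same words. All our memory lower bounds use the following standard device.

**Definition 2.1 (Index family).** An index family of order $N$ for a language consists of nonempty words $u_\xi$, for $\xi\in\{0,1\}^N$, and $z_1,\dots,z_N$, such that $u_\xi z_i$ belongs to the language exactly when $\xi_i=1$.

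Some $z_i$ separates any two of the prefixes $u_\xi$. A deterministic recognizer therefore needs $2^N$ states, and an RNN needs $b(R)\ge N$. This holds whatever the language does on other words.

## 3 THE EXPONENT 3/2 FROM ONE UNMASKED RETRIEVAL

**Theorem 3.1 (Sharp mixed-mask succinctness).** *For all sufficiently large $s$:*

1. *Every UHAT of size at most $s$ has an equivalent RNN with $|R|\le 2^{2^{O(s^{3/2})}}$.*
2. *There is a UHAT over $\{0,1\}$ of size at most $s$, with mask word $\mathsf P^k\mathsf{APP}$ and $k\le\frac32\log s+8$, such that every equivalent RNN satisfies*
$$|R|\ \ge\ b(R)\ \ge\ 2^{2^{\Omega(s^{3/2})}}.$$

Part 1 follows from the compiler in Section 4.2. We construct the witnesses for general masks, because Section 4 needs that generality.

### 3.1 Compact realization in three stages

Let $n\ge1$ and $W\ge4$ be powers of two with $nW\ge8$. Put

$$
J=\log(nW),\qquad X=\{0,\dots,2^n-1\}^W,\qquad \sigma=2^{nW/4-1}.
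$$

Elements of $X$ are *addresses*. Note that $\sigma$ is an even integer.

**Address assembly.** Each directional retrieval can double the number of address bits held at a position, whichever way it looks. The first $\log n$ doublings pack bits into a scalar. The last $\log W$ concatenate vectors. Large coefficients thus occur only in small matrices during assembly.

**Lemma 3.2 (Address assembly).** *Choose either*

- *(i) $m=2$ and $t=J+8$, or*
- *(ii) $m=2^{2+2^{j_0}}$ and $t=J-j_0$, for an integer $0\le j_0\le J$.*

*For every $\delta\in\{\mathsf P,\mathsf F\}^t$ there are a network over $m$ letters with mask word $\delta$, and words $\mathrm{cell}(\beta,\gamma;x)$ for $\beta,\gamma\in\{0,1\}$ and $x\in X$, with the following properties.*

1. *Each cell has one distinguished position, its anchor. If $t=0$, each cell is a single letter.*
2. *On every input, each output vector has the form $(\alpha,\beta,\gamma,x)\in\{0,1\}^3\times X$.*
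3. *On a concatenation of cells, the anchor of $\mathrm{cell}(\beta,\gamma;x)$ outputs $(1,\beta,\gamma,x)$. Every position other than an anchor has $\alpha=0$.*
4. *The size is $O(m\log m+n+W^2)$, the width is $W+O(1)$, and the precision is at most $\max\{n,O(1)\}$.*

Appendix B.1 gives the construction.

**Lookup on a sphere.** Squared norms of addresses are integers in $[0,W4^n)$. Some norm is therefore shared by at least

$$
\frac{2^{nW}}{W4^n}\ \ge\ 2^{nW/2-\log W}\ \ge\ \sigma
$$

addresses. The last step uses $\log W\le W/4+1$, valid for powers of two. Fix a set $S$ of exactly $\sigma$ addresses with a common squared norm $\rho$.

A *lookup* is a retrieval with score

$$
\langle x_i,x_j\rangle+W4^n\,\mathrm{key}_j , \tag{1}
$$

where $\mathrm{key}$ is a Boolean coordinate. Since $0\le\langle x_i,x_j\rangle<W4^n$, positions with $\mathrm{key}=1$ beat all others. For $x,y\in S$ we have $\langle x,y\rangle=\rho-\frac12\|x-y\|^2$. Hence, if the eligible positions with $\mathrm{key}=1$ carry each address of $S$ exactly once, a query with address $x\in S$ selects the one with address $x$.

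Score (1) has one large coefficient and costs $O(n+W^2)$ bits. The set $S$ is used only to choose hard inputs, so it adds nothing to the description.

**Fetch, aggregate, collect.** The prefix lists subsets $Y\subseteq S$, and the suffix gives the membership table of a subset $Q$. First, each listed element fetches its membership bit. This requires a view to the right. Second, each delimiter checks the adjacent list for an element outside $Q$. This requires a directional mask. Third, the last position checks whether some list passed. This requires a view to the left. Accordingly, we call a word in

$$
\{\mathsf A,\mathsf F\}\,\{\mathsf P,\mathsf F\}\,\{\mathsf P,\mathsf A\}
$$

a *hard triple*. When all the subsets have size $\sigma/2$, the containment test becomes an equality test.

**Proposition 3.3 (Compact witnesses).** *Within the bounds of Lemma 3.2(4), the assembly network extends to a UHAT whose language has an index family of order $N$, in each of these cases:*

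1. *The added masks form any prescribed hard triple, and $N=\binom{\sigma}{\sigma/2}\ge2^{\sigma/2}$.*
2. *The added masks form any prescribed word in $\{\mathsf P,\mathsf A\}^2$, and $N=\sigma$.*
3. *We have $t=0$, the single added mask is either prescribed letter of $\{\mathsf P,\mathsf A\}$, and $N=\sigma$.*

Appendix B.2 specifies the retrievals and the index families.

### 3.2 The recurrent lower bound

*Proof of Theorem 3.1(2).* Apply Lemma 3.2(i) with $n=W^2$ and only past masks. Append $\mathsf{APP}$ using Proposition 3.3(1). The size is at most $KW^2$ for a constant $K\ge1$. Let $W$ be the largest power of two with $KW^2\le s$. Then $k=3\log W+8\le\frac32\log s+8$, and every equivalent RNN has

$$
b(R)\ \ge\ 2^{\sigma/2}\ =\ 2^{2^{W^3/4-2}}\ =\ 2^{2^{\Omega(s^{3/2})}}.\qquad\square
$$

A new witness language is necessary for this bound. In the dictionary language $D_n$ of Anonymous (2026), a block lists all $n$-bit strings in increasing order, each followed by a payload bit and $\#$. A word of $D_n$ is a list of blocks, a separator, and a copy of one listed block.

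**Proposition 3.4 (Limit of the addressed dictionary).** *Every UHAT recognizing $D_n$ has depth at least $n+2$. If its size is $s$, it has an equivalent RNN with $2^{2^{O(s)}}$ persistent bits.*

The proof is in Appendix C.1.

### 3.3 Robustness to constant average error

Index families also give bounds for approximate recognition, by the classical random-access argument (Nayak, 1999; Anonymous, 2026, Theorem 3.3). Draw $\xi$ and $i$ independently and uniformly. Suppose a $b$-bit recognizer, with input-independent coins $\omega$, errs on $u_\xi z_i$ with probability at most $\epsilon\le\frac12$. Let $M$ be its state after $u_\xi$, and let $h_2$ be binary entropy. Subadditivity, Fano's inequality, and concavity give

$$
N=H(\xi\mid\omega)\ \le\ b+\sum_{i=1}^N H(\xi_i\mid M,\omega)\ \le\ b+Nh_2(\epsilon).
$$

Each of our witnesses thus retains its memory bound up to the factor $1-h_2(\epsilon)$.

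## 4 THE COST OF AN ARBITRARY MASK ORDER

### 4.1 Two depths determine the cost

**Definition 4.1 (Mask depths).** For a mask word $\mu$, let

$$
\begin{aligned}
d(\mu)&=\max\bigl\{t:\ \mu\text{ has a subsequence in }\{\mathsf P,\mathsf F\}^t\,\{\mathsf A,\mathsf F\}\{\mathsf P,\mathsf F\}\{\mathsf P,\mathsf A\}\bigr\},\\
e(\mu)&=\max\bigl\{t:\ \mu\text{ has a subsequence in }\{\mathsf P,\mathsf F\}^t\,\{\mathsf P,\mathsf A\}\bigr\},
\end{aligned}
$$

with $\max\varnothing=-\infty$. Subsequences need not be contiguous.

Thus $d$ counts the directional retrievals available before a hard triple, and $e$ counts those available before a final view to the left. We exclude $\mu\in\mathsf F^*$, where the decision depends only on the last letter.

A *budget* $(m,s,w,p)$ bounds alphabet size, description size, width, and precision, in that order. Here $m\ge2$, and $w$ and $p$ may be infinite. Define

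$$
\kappa=\min\{p,s\}\cdot\min\{w,\sqrt s\},\qquad E_t=\min\{2^t\log m,\ \kappa\},\qquad E_{-\infty}=0 .
$$

Up to a constant factor, $\kappa$ is the capacity of a hidden vector, and $E_t$ is the address length attainable with $t$ directional retrievals.

The budget is *admissible* if

$$
s\ge C_0\,m\log m,\qquad w,p\ge C_0,\qquad \kappa\ge\log s,
$$

for a constant $C_0$ fixed in Appendix D. These conditions leave room for the alphabet and for a few control flags, and let a vector hold $\log s$ bits.

Consider all UHATs within the budget whose mask word is a subsequence of $\mu$; unused retrievals may be omitted. Let $\mathrm{Mem}(\mu)$ be the least $b$ such that each of them has an equivalent RNN with at most $b$ bits.

**Theorem 4.2 (Classification of mask orders).** *There are constants $c,C>0$ such that, for every admissible budget and every mask word $\mu\notin\mathsf F^*$, with $d=d(\mu)$ and $e=e(\mu)$,*

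$$
2^{cE_d}+cE_e-C\ \le\ \log\mathrm{Mem}(\mu)\ \le\ 2^{CE_d}+CE_e .
$$

The lower bound comes from Proposition 3.3, with $n$ and $W$ fitted to the budget in Appendix D. Table 2 illustrates the formula. For instance, appending one unmasked retrieval to $\mathsf P^k\mathsf{AP}$ adds an entire exponential.

Table 2: Examples over a binary alphabet with no restriction on size, width, or precision. The estimates are for large $j$ and $k$, uniformly in $r\ge1$.

| $\mu$ | $d$ | $e$ | $\log\mathrm{Mem}(\mu)$ |
|---|---|---|---|
| $\mathsf P^k\mathsf A^r\mathsf P$ | $-\infty$ | $k$ | $\Theta(2^k)$ |
| $\mathsf P^k\mathsf F\mathsf A^r\mathsf P$ | $-\infty$ | $k+1$ | $\Theta(2^k)$ |
| $\mathsf A^r\mathsf P^k\mathsf A^r$ | $0$ | $k$ | $\Theta(2^k)$ |
| $\mathsf P^j\mathsf A\mathsf P^k$ | $j$ | $j+k-1$ | $2^{\Theta(2^j)}+\Theta(2^{j+k})$ |
| $\mathsf P^k\mathsf{APA}$ | $k$ | $k+1$ | $2^{\Theta(2^k)}$ |
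| $\mathsf F^{k+2}\mathsf A$ | $k$ | $k+2$ | $2^{\Theta(2^k)}$ |

### 4.2 Compilation by tables of profiles

**Proposition 4.3 (Table compiler).** *Let $T$ lie within a budget with $2\le m\le s$ and $\kappa\ge\log s$, and let its mask word be a subsequence of $\mu\notin\mathsf F^*$. Then $T$ has an equivalent RNN with*

$$
\log b(R)\le 2^{O(E_{d(\mu)})}+O(E_{e(\mu)}),\qquad |R|\le\bigl(s+b(R)\bigr)^{O(1)}.
$$

This gives the upper bound of Theorem 4.2. Taking $m=s$ and $w=p=\infty$ gives Theorem 3.1(1).

After $t$ directional retrievals, the compiler describes each position by a label of $O(E_t)$ bits. Unmasked retrievals change the vector that a label denotes, but create no labels. Up to the start of the last hard triple, the unread suffix affects the prefix only through occurrence profiles of labels. These have $2^{2^{O(E_d)}}$ possible values, and the state holds a summary of the prefix for each. The remaining mask word contains no hard triple. Its retrievals enlarge the summaries without increasing their number. Appendix C gives the update rule and its invariant.

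### 4.3 Consequences

**Corollary 4.4 (Sharp regimes).** *The bounds in the last column of Table 1 hold. The causal bound also holds for the larger class of networks with no hard triple as a subsequence of their mask word. The worst-case number of states of a minimal deterministic automaton for a size-$s$ UHAT is $2^{2^{2^{\Theta(s^{3/2})}}}$. Over a fixed alphabet, every family attaining the lower bound of Theorem 3.1 has depth at least $\frac32\log s-O(1)$.*

*Proof.* The capacity $\kappa$ is $s^{3/2}$ in general, $\Theta(s)$ at fixed width, and $\Theta(\sqrt s)$ at fixed precision. Proposition 4.3 with $m=s$ gives the upper bounds. Theorem 4.2 with $m=2$ gives the lower bounds, using $\mu=\mathsf P^k\mathsf{APP}$ or $\mu=\mathsf P^{k+1}$ with $2^k\ge\kappa$.

An index family of order $N$ forces $2^N$ automaton states. A $b$-bit RNN yields an automaton with at most $2^b+1$ states, the extra one rejecting the empty word. Finally, at depth $k$ over a fixed alphabet, Proposition 4.3 gives $\log\log b(R)=O(2^k)$. □

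**Corollary 4.5 (Causal recognition of the witnesses).** *Every causal UHAT equivalent to the network of Theorem 3.1(2) has size $2^{\Omega(s^{3/2})}$ and depth $\Omega(s^{3/2})$.*

*Proof.* Suppose it has size $s'$ and depth $k'$. Proposition 4.3 gives an RNN with $\log b(R)=O(\min\{2^{k'},(s')^{3/2}\})$. Theorem 3.1(2) requires $\log b(R)\ge2^{\Omega(s^{3/2})}$. □

## 5 CONCLUSION

The worst-case cost of recurrent replacement is governed by how many bits a position can accumulate, and by whether a hard triple is still available afterwards. Under the dense size measure a position can hold $\Theta(s^{3/2})$ bits, which determines the top exponent for both mixed and causal attention. The factor $\sqrt s$ reflects the cost of listing a dense matrix, so other encodings may have other exponents. We have not determined the constants in Theorem 4.2 or the cost of inadmissible budgets, such as very deep networks with both width and precision fixed.

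## A CONVENTIONS AND A GUIDE TO THE PROOFS

This appendix bounds the capacity of a hidden vector. Appendix B proves Lemma 3.2 and Proposition 3.3. Appendix C proves Propositions 3.4 and 4.3. Appendix D completes Theorem 4.2. The appendices import one fact: a Turing computation of polynomial length, on inputs of a given size, is simulated by a Boolean circuit of polynomial size (Sipser, 2013, Theorem 9.30).

**Lemma A.1 (Capacity of a hidden vector).** *In a UHAT within a budget $(m,s,w,p)$, every hidden coordinate is a fraction of $O(s)$ bits. The output of any given retrieval at any position has a code of $O(\kappa)$ bits. In time polynomial in $s$, the code is computable from the current and selected vectors, and the output is computable from the code.*

*Proof.* Consider the parameters $\theta$ of the embedding and of the first $t$ operations. Let $D_t$ be the product of their denominators, and let $H_t=\prod_\theta(1+|\theta|)$. We claim that, after $t$ operations, every coordinate lies in $D_t^{-1}\mathbb Z$ and has absolute value at most $H_t$.

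This holds for the embedding. Selection, including selection of the zero vector, and ReLU preserve it. An output coordinate of the next affine map is a bias plus terms $\theta v$, with each listed parameter used at most once. It therefore lies in $D_{t+1}^{-1}\mathbb Z$. Its absolute value is at most $H_t\sum|\theta|\le H_{t+1}$, where the sum runs over the new parameters. This proves the claim.

Every parameter is charged separately in the size, so $\log D_t+\log H_t=O(s)$. Together with the precision bound, this shows that a coordinate takes $O(\min\{p,s\})$ bits.

Now let a retrieval have input dimension $r$ and output dimension $r'$. Its update matrix has $2rr'\le s$ entries, so $\min\{r,r'\}\le\min\{w,\sqrt s\}$. If $r'\le r$, use the output vector as the code. Otherwise use the current and selected vectors. Either code has at most $2\min\{w,\sqrt s\}$ coordinates. □

## B WITNESS CONSTRUCTIONS

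Boolean flags are combined by $\neg a=1-a$ and $a\wedge b=\mathrm{ReLU}(a+b-1)$. All coordinates carried alongside a gate are nonnegative, so the ReLU may be applied to the whole vector. A prime marks a coordinate of the selected vector. *Nearest* tie-breaking means rightmost under $\mathsf P$ and leftmost under $\mathsf F$.

### B.1 Proof of Lemma 3.2

**Payloads.** For $0\le j\le J$, let

$$
X_j=\begin{cases}\{0,\dots,2^{2^j}-1\},&2^j\le n,\\ \{0,\dots,2^n-1\}^{2^j/n},&2^j>n.\end{cases}
$$

Thus $X_J=X$. For $j\ge1$, define

$$
x\star_j y=\begin{cases}x+2^{2^{j-1}}y,&2^j\le n,\\ (x,y),&2^j>n.\end{cases}
$$

This map is linear and restricts to a bijection $X_{j-1}\times X_{j-1}\to X_j$.

**Cells.** We first treat case (ii). The alphabet is $\{0,1\}^2\times X_{j_0}$. Index the masks of $\delta$ as $\delta_{j_0+1},\dots,\delta_J$. The cell $C_{j_0}(\beta,\gamma;x)$ of rank $j_0$ is the letter $(\beta,\gamma,x)$, which is its own anchor.

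For $j>j_0$, the cell $C_j(\beta,\gamma;x\star_jy)$ is the concatenation of

$$
\text{a head } C_{j-1}(1,\gamma;x)\qquad\text{and}\qquad\text{a tail } C_{j-1}(0,\beta;y).
$$

The tail comes first if $\delta_j=\mathsf P$ and second if $\delta_j=\mathsf F$. The anchor is the anchor of the head. Set $\mathrm{cell}=C_J$.

**Network.** Embed $(\beta,\gamma,x)$ as $(\alpha,\beta,\gamma,x)$ with $\alpha=1$. Step $j$ uses mask $\delta_j$, scores each candidate by its flag $\alpha$, and breaks ties toward the nearest position. With one ReLU, it performs the update

$$
(\alpha,\beta,\gamma,x)\ \longmapsto\ (\alpha\wedge\beta,\ \gamma',\ \gamma,\ x\star_jx'). \tag{2}
$$

On any input, the result lies in $\{0,1\}^3\times X_j$, including when the selected vector is zero.

A concatenation of rank-$J$ cells is also a concatenation of rank-$j$ cells for each $j$. We claim that, after step $j$, the anchor of each $C_j(\beta,\gamma;x)$ holds $(1,\beta,\gamma,x)$, and that $\alpha=0$ elsewhere. The embedding establishes this for $j_0$.

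Assume the claim for $j-1$. From the anchor of a head, the nearest anchor in direction $\delta_j$ belongs to its tail. The head holds $(1,1,\gamma,x)$ and selects $(1,0,\beta,y)$. Update (2) gives $(1,\beta,\gamma,x\star_jy)$, as required. The anchor of a tail has second coordinate zero, and all remaining positions have first coordinate zero. Their new flag $\alpha$ is zero. This proves the claim.

**Binary inputs.** For case (i), take $j_0=0$ and replace each letter $(\beta,\gamma,x)$ by the nine-bit codeword

$$
1\,1\,0\,\beta\,0\,\gamma\,0\,x\,0 .
$$

In a concatenation of codewords, $11$ occurs exactly at their starts.

The first eight retrievals use constant scores and nearest tie-breaking, so they select an adjacent position. After $a$ past and $f$ future retrievals, position $i$ stores input bits $i-a,\dots,i+f$, with zeros outside the word. To maintain this, a past retrieval copies the leftmost stored bit of position $i-1$, and a future retrieval copies the rightmost stored bit of position $i+1$. An empty selection supplies the correct zero.

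Each position now has a window of nine bits. Let $\alpha$ be the conjunction of its first two bits, and read $\beta,\gamma,x$ from bits 4, 6, and 8. Exactly one position of each codeword has $\alpha=1$, and it holds the encoded letter. Declare it the anchor. This establishes the claim for rank $0$. The preceding induction then applies with the remaining $J$ masks.

**Resources.** The alphabet, the embedding, and the binary decoder, if present, cost $O(m\log m)$ bits. A step with $2^j\le n$ has constant width and one coefficient of $O(2^j)$ bits. These steps cost $O(n)$ in total. A later step has width $O(2^j/n)$ and coefficients in $\{-1,0,1\}$, so it costs $O((2^j/n)^2)$. These costs form a geometric series with sum $O(W^2)$. The width and precision bounds follow from (2). □

### B.2 Proof of Proposition 3.3

Name the cells

$$
\#=\mathrm{cell}(0,0;0),\qquad I(x)=\mathrm{cell}(0,1;x),\qquad K(x,g)=\mathrm{cell}(1,g;x).
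$$

Their anchors are identified, respectively, by

$$
\mathrm{del}=\alpha\wedge\neg\beta\wedge\neg\gamma,\qquad \mathrm{item}=\alpha\wedge\neg\beta\wedge\gamma,\qquad \mathrm{key}=\alpha\wedge\beta .
$$

Fix an order on $S$. For $Q\subseteq S$, let $I_Q$ concatenate the cells $I(x)$ for $x\in Q$. Let $K_Q$ concatenate the cells $K(x,\mathbf 1[x\in Q])$ for all $x\in S$.

**Case 1.** Use the three prescribed masks as follows.

1. Perform lookup (1), and set $\mathrm{bad}=\mathrm{item}\wedge\neg\gamma'$.
2. Score each candidate by $\mathrm{del}+\mathrm{bad}$, with nearest tie-breaking. The two flags are never both one. Set $\mathrm{good}=\mathrm{del}\wedge\mathrm{del}'$.
3. Score each candidate by $\mathrm{good}$, and accept if $\mathrm{good}'=1$ at the last position.

Let $\mathcal Y=\{Y_1,\dots,Y_r\}$ be any family of subsets of $S$ of size $\sigma/2$, and let $Q$ be a subset of that size. Consider the input $u_{\mathcal Y}z_Q$, where

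$$
u_{\mathcal Y}=\#\,I_{Y_1}\,\#\,I_{Y_2}\,\#\cdots I_{Y_r}\,\#,\qquad z_Q=K_Q .
$$

For $r=0$ the prefix is $\#$.

Every key lies to the right of every item, so it is eligible under either $\mathsf A$ or $\mathsf F$. By the lookup property, step 1 marks exactly the items whose addresses lie outside $Q$.

In step 2, the outermost delimiter in the direction of the mask sees no delimiter, and is not good. Every other delimiter faces one list $I_{Y_a}$, with another delimiter beyond it. It selects that delimiter exactly when the list has no bad item. Each list is faced by one delimiter. Thus a good position exists exactly when $Y_a\subseteq Q$ for some $a$. Since the sets have equal size, this means $Q\in\mathcal Y$.

All delimiters strictly precede the last position, so step 3 detects a good position under either $\mathsf P$ or $\mathsf A$. The words $u_{\mathcal Y}$ and $z_Q$ form an index family of order $\binom{\sigma}{\sigma/2}$. This number is at least $2^{\sigma/2}$, as one sees by splitting $S$ into pairs and choosing one element from each.

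**Case 2.** Use prefixes $K_Q$ for all $Q\subseteq S$ and suffixes $I(x)\,\#$ for $x\in S$. Perform lookup (1), and set $\mathrm{good}=\mathrm{item}\wedge\gamma'$. All keys precede the item, so its anchor is good exactly when $x\in Q$. The trailing delimiter puts that anchor strictly before the last position. Finish with step 3 above.

**Case 3.** Use prefixes $K_Q$ and the single-letter suffixes $I(x)$. Perform lookup (1), and accept if $\gamma'=1$ at the last position.

Each extension adds a constant number of operations of width $W+O(1)$. Its only nonconstant coefficient is $W4^n$, and its new hidden coordinates are bounded integers. The added size is $O(n+W^2)$. □

## C PROFILES AND THE TABLE COMPILER

### C.1 Occurrence profiles

The *profile* $\mathrm{prof}(u)$ of a word consists of two lists of its distinct letters, ordered by first and by last occurrence. Write $\mathrm{Prof}(\Lambda)$ for the profiles over an alphabet $\Lambda$, including the empty one. We store a profile in $2|\Lambda|\lceil\log(|\Lambda|+1)\rceil$ bits. The following facts underlie the compilers of Anonymous (2026); we include their short proof.

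**Lemma C.1 (Profile calculus).**

1. *The profiles of $u$ and $v$ determine that of $uv$. For a letter map $f$, the profile of $u$ determines that of $f(u)$.*
2. *If a candidate's score depends only on its letter, the profile of the candidate word determines the selected letter.*
3. *Suppose position $i$ holds $\Phi(x_i)$ for a word $x$. After any unmasked and position-wise operations it holds $\Phi'(x_i)$, where $\Phi'$ is determined by those operations, $\Phi$, and $\mathrm{prof}(x)$.*

*Proof.* For (1), concatenate or map the first-occurrence lists, keeping the first copy of each letter. Treat the last-occurrence lists symmetrically. For (2), the leftmost winner is the first maximizing letter in the first list. The rightmost winner is the last maximizing letter in the second list. Part (3) follows from (2) by induction on the operations. □

By (1), we may concatenate profiles with one another or with letters, and apply letter maps to them.

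*Proof of Proposition 3.4.* Suppose two runs enter an operation with vector sequences $\mathbf a\,v^h\,\mathbf b$ and $\mathbf a\,v^{h+1}\,\mathbf b$, where $\mathbf b$ is nonempty. A position-wise operation preserves this form. If $h\ge1$, so does an unmasked retrieval, since the two profiles agree.

Under a past mask with $h\ge1$, all copies of $v$ after the first see the profile of $\mathbf av$. Corresponding positions elsewhere also see equal profiles in the two runs. The outputs therefore have the same form with $h-1$ in place of $h$. Future masks are symmetric.

It follows that a UHAT of depth at most $n+1$ gives the same answer on $0^{n+1}\#z$ and $0^{n+2}\#z$. For a suitable $z$ the first word is in $D_n$, while the second is malformed. Hence the depth is at least $n+2$, and $n\le s$.

An RNN recognizes $D_n$ by storing the set of blocks seen, the current block, and its parsing position. This takes $2^{2^n}+O(2^n)$ bits. □

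### C.2 A normal form

We turn to Proposition 4.3. Trailing future retrievals select zero at the last position, and no later operation moves information to that position. We may therefore replace them by position-wise maps.

Let $\nu$ be the remaining mask word, and write $d=d(\nu)\le d(\mu)$. Cut $\nu$ just after the last letter that starts a hard-triple subsequence, or at its beginning if there is none. In the first case, that letter is preceded by exactly $d$ directional letters.

The part after the cut has no hard-triple subsequence and does not end in $\mathsf F$. Every letter strictly between its first non-$\mathsf P$ letter and its last letter must therefore be $\mathsf A$. So this part belongs to

$$
\mathsf P^*\,\{\mathsf F,\varepsilon\}\,\mathsf A^*\,\{\mathsf P,\varepsilon\}.
$$

If either optional retrieval is absent, insert one that returns its current vector unchanged. An inserted $\mathsf F$ goes immediately after the preceding retrieval, or after the embedding if there is none. The mask word now has the form

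$$
\lambda\,\mathsf F\,\mathsf A^*\,\mathsf P .
$$

Call the displayed future retrieval the *pivot*, and everything before it the *front*. The front is an initial segment of the original network. If $q$ is the number of directional letters in $\lambda$, then $d\le q\le e(\mu)+1$.

Divide the front into *levels* $0,\dots,q$. Level $0$ begins with the embedding, and level $t\ge1$ begins with the $t$-th directional retrieval. The choice of cut gives the following property.

> **(∗)** If level $r$ contains an unmasked retrieval, or if $r<q$ and level $r+1$ begins with a future retrieval, then $r\le d$.

### C.3 Labels

In a run, give each position $i$ a label $x_i^t\in\Lambda_t$ at each level. At level $0$ it is the input letter. For $t\ge1$ there are two cases.

- If $2^t\log m\le\kappa$, the label is $(x_i^{t-1},x_j^{t-1})$, where $j$ is selected by the $t$-th directional retrieval. The second entry is $\bot$ for an empty selection. Thus $\Lambda_t=\Lambda_{t-1}\times(\Lambda_{t-1}\cup\{\bot\})$.
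- Otherwise, the label is the code of that retrieval's output from Lemma A.1. Here $\Lambda_t$ consists of all bit strings of a fixed length $O(\kappa)$.

In the first case, induction gives $|\Lambda_t|+1\le(m+1)^{2^t}$. Also $E_0=\log m$, because $m\le s\le2^\kappa$. In every case,

$$
|\Lambda_t|\le2^{O(E_t)}. \tag{3}
$$

Within a run, the vector at position $i$ at the end of level $t$ is $\Phi_t(x_i^t)$, for a decoding map $\Phi_t$ that obeys these rules.

- **Decoding.** The map $\Phi_t$ is computable from $\Phi_{t-1}$, or from the embedding if $t=0$. If level $t$ contains an unmasked retrieval, the computation also uses the profile of the whole label word $x^t$.
- **Labelling.** For $t<q$, the label $x_i^{t+1}$ is computable from $x_i^t$, the map $\Phi_t$, and the profile of the level-$t$ labels on the eligible side of $i$.

For decoding, a label determines the output of the level's first operation, directly or through $\Phi_{t-1}$. Lemma C.1(3) handles the rest of the level. For labelling, Lemma C.1(2) gives the selected label, and hence the required pair or code.

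### C.4 The state and its invariant

Consider the run on a word $uz$. Let $c^r(u,z)$ be the profile of the level-$r$ labels at the positions of $z$. For $0\le t\le q+1$, define

$$
\mathcal C_t=\prod_{0\le r\le\min\{t-1,d\}}\mathrm{Prof}(\Lambda_r),\qquad c_t(u,z)=\bigl(c^r(u,z)\bigr)_{0\le r\le\min\{t-1,d\}} .
$$

An empty product has one element. We call elements of $\mathcal C_t$ *contexts*.

For $i\le|u|$, the *provisional pair* at $i$ is $(x_i^q,x_j^q)$. Here $j$ is the position that the pivot would select if its candidates were restricted to $i<j\le|u|$. Labels and scores are still those of the run on $uz$. For $i=|u|$ the second entry is $\bot$. Put $\Lambda_{q+1}=\Lambda_q\times(\Lambda_q\cup\{\bot\})$.

For each prefix $u$ we construct tables

$$
\tau_u^t:\mathcal C_t\to\mathrm{Prof}(\Lambda_t),\qquad 0\le t\le q+1 .
$$

> **Invariant.** For every word $z$, possibly empty, consider the run on $uz$. If $t\le q$, then $\tau_u^t(c_t(u,z))$ is the profile of the level-$t$ labels on $u$. If $t=q+1$, it is the profile of the provisional pairs on $u$.

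Entries at contexts that arise from no $z$ are unconstrained. For the empty prefix, every entry is the empty profile.

**Update.** Given a letter $a$ and a context $c=(c^r)_r\in\mathcal C_t$, compute $\tau_{ua}^t(c)$ as follows. Set $y^0=a$. For $r=0,\dots,t$, perform these steps.

1. Read the old entry
$$\ell^r=\tau_u^r\Bigl((y^jc^j)_{0\le j\le\min\{r-1,d\}}\Bigr).$$
2. If $r<t$, obtain $\Phi_r$ by the decoding rule. When the whole profile is needed, use $\ell^ry^rc^r$.
3. If $r<\min\{t,q\}$, obtain $y^{r+1}$ from $y^r$ by the labelling rule. Use $\ell^r$ for a past mask and $c^r$ for a future mask.

By (∗), every component $c^r$ requested in steps 2 and 3 is present in $c$. Finally, set

$$
\tau_{ua}^t(c)=\begin{cases}\ell^t\,y^t,&t\le q,\\ f(\ell^{q+1})\,(y^q,\bot),&t=q+1.\end{cases} \tag{4}
$$

The letter map $f$ offers the new position as a candidate to each provisional pair. It sends $(x,x')$ to $(x,y^q)$ if $x'=\bot$ or if $y^q$ beats $x'$ for the query $x$. Otherwise it fixes the pair. Here $y^q$ *beats* $x'$ if its pivot score under $\Phi_q$ is larger, or if the scores are equal and the pivot breaks ties to the right.

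**Correctness.** Suppose $c=c_t(ua,z)$, and consider the run on $uaz$. We check by induction on $r$ that each computed quantity is its true value in this run, with $y^r$ the label at position $|u|+1$.

The value $y^0$ is correct. If the earlier labels $y^j$ are correct, then $y^jc^j=c^j(u,az)$. The argument in step 1 is therefore $c_r(u,az)$, and the invariant for $u$ shows that $\ell^r$ is correct. The decoding and labelling rules then give the true $\Phi_r$ and $y^{r+1}$.

For $t\le q$, equation (4) appends the correct new label. For $t=q+1$, moving the boundary past $a$ gives each old query exactly one additional candidate, to the right of its previous ones. The map $f$ performs that comparison, and the new query has no candidate yet. Lemma C.1(1) gives the invariant for $ua$.

**Readout.** The RNN delays its table updates by one letter. After reading $ua$, it stores the tables for $u$ and the letter $a$. Initially it stores the empty-prefix tables and a marker saying that no letter has been read.

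To decide acceptance, run the update computation for $t=q+1$ with every $c^r$ empty. This is the true context when the input ends. It yields $\Phi_q$, the actual pivot pair $(y^q,\bot)$ at the last position, and the profile $f(\ell^{q+1})$ of the actual pivot pairs at all earlier positions.

Each pair determines the pivot's output through $\Phi_q$. Lemma C.1(3), applied to the whole profile of pairs, evaluates the subsequent unmasked and position-wise operations. Lemma C.1(2), applied to $f(\ell^{q+1})$, evaluates the final past retrieval at the last position. The remaining position-wise operations and the threshold give the decision of $T$.

### C.5 State and circuit accounting

For $0\le t\le q$ we have $t+1\le2^{E_t}$, since $t+1\le2^t$ and $t+1\le s\le2^\kappa$. If $d$ is finite, (3) gives

$$
\log|\mathcal C_t|\le(d+1)\,2^{O(E_d)}=2^{O(E_d)}
$$

for every table. If $d=-\infty$, each table has one entry. There are $q+2\le2^{O(E_q)}$ tables, and each entry occupies $2^{O(E_q)}$ bits. The stored letter takes $O(E_0)$ bits. Since $E_q\le2E_{e(\mu)}$,

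$$
\log b(R)\le2^{O(E_{d(\mu)})}+O(E_{e(\mu)}).
$$

It remains to bound the circuits. Evaluate the decoding maps only on requested labels, and save their intermediate values. At a true context, all requested labels occur in the corresponding run. Their vectors have polynomial bit length by Lemma A.1. One entry therefore takes time polynomial in $s$ and $\sum_t|\Lambda_t|$, and this sum is at most $b(R)$.

Impose the same time limit at all contexts. Return the empty profile on a timeout or an invalid encoding. The correctness proof reads only true contexts, so these defaults do not affect it.

There are at most $b(R)$ entries. Both update and readout thus take time polynomial in $s+b(R)$, with the description of $T$ as a fixed additional input. Circuit simulation gives $|R|\le(s+b(R))^{O(1)}$. This proves Proposition 4.3. □

## D THE LOWER BOUND FOR EVERY BUDGET

Choose a constant $K\ge1$ such that all networks in Proposition 3.3 have size at most $K(m\log m+n+W^2)$, width at most $W+K$, and precision at most $\max\{n,K\}$. Take $K$ large enough also to bound the resources of a binary network that tests its last letter without any retrieval. Set $C_0=24K$. For every admissible budget we then have $\mathrm{Mem}(\mu)\ge1$.

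**Lemma D.1 (Fitting the budget).** *There is a constant $c_1>0$ with the following property. Let the budget be admissible, let $\delta\in\{\mathsf P,\mathsf F\}^t$, and suppose $c_1E_t\ge8$. Then some assembly network has a prefix of $\delta$ as its mask word, satisfies $nW\ge c_1E_t$, and stays within the budget under each applicable extension from Proposition 3.3.*

*Proof.* Let $n^*$ and $W^*$ be the largest powers of two with

$$
n^*\le\min\{p,\ s/(3K)\},\qquad W^*\le\min\{w/2,\ \sqrt{s/(3K)}\}.
$$

Admissibility gives $n^*\ge1$ and $W^*\ge4$, and we have $n^*W^*=\Omega(\kappa)$. Any extended network with at most $m$ letters, $n\le n^*$, and $W\le W^*$ fits the budget.

Put $j^*=\lfloor\log(\log m-2)\rfloor$ if $m\ge8$, and $j^*=-8$ otherwise. In both cases $2^{j^*}=\Omega(\log m)$. Define

$$
2^J=\min\{2^{t+j^*},\ n^*W^*\},\qquad W=\min\{W^*,2^J\},\qquad n=2^J/W .
$$

For a suitable constant $c_1$, we have $2^J\ge c_1E_t\ge8$. It follows that $4\le W\le W^*$ and $1\le n\le n^*$.

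If $m<8$, use Lemma 3.2(i), which needs $J+8\le t$ retrievals. Otherwise use Lemma 3.2(ii) with $j_0=\min\{j^*,J\}$. It needs at most $m$ letters and $J-j_0\le t$ retrievals. □

*Proof of the lower bound in Theorem 4.2.* First suppose $c_1E_d\ge8$. Then $d$ is finite, and $\mu$ contains $d$ directional letters followed by a hard triple. Lemma D.1 and Proposition 3.3(1) give $\log\mathrm{Mem}(\mu)\ge\sigma/2\ge2^{c_1E_d-2}$. Since $\log\mathrm{Mem}(\mu)\ge0$, in all cases

$$
\log\mathrm{Mem}(\mu)\ge2^{c_1E_d-2}-64. \tag{5}
$$

Next suppose $c_1E_e\ge32$, and put $t=\max\{e-2,0\}$. Then $E_t\ge E_e/4$, so Lemma D.1 applies to the first $t$ directional letters of $\mu$. There are two possibilities.

- If $t=0$, use any non-$\mathsf F$ letter of $\mu$ in Proposition 3.3(3).
- If $t>0$, the chosen letters are followed in $\mu$ by two directional letters and then a non-$\mathsf F$ letter. If either directional letter is $\mathsf P$, use Proposition 3.3(2). Otherwise the three letters form a hard triple, and Proposition 3.3(1) applies.

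Each choice gives an index family of order at least $\sigma$. Hence $\log\mathrm{Mem}(\mu)\ge nW/4-1\ge c_1E_e/16-1$. Including the case $c_1E_e<32$, we obtain

$$
\log\mathrm{Mem}(\mu)\ge c_1E_e/16-2. \tag{6}
$$

Average (5) and (6), and use $2^{x-3}\ge2^{x/2}-8$ for $x\ge0$. The result is

$$
\log\mathrm{Mem}(\mu)\ \ge\ 2^{c_1E_d/2}+c_1E_e/32-41 .
$$

Taking $c=c_1/32$ and $C\ge41$ large enough for Proposition 4.3 completes the proof of Theorem 4.2. □
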